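# Coverage of conformal ROC confidence bands: A counterexample and two corrected guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Zheng, Yang and Song (2025) asserts that a conformal confidence band covers the oracle sensitivity at a random threshold with asymptotic probability at least $1-2\alpha$. We show that the theorem is false as stated, so it cannot be proved at full strength. For every $\alpha\in(0,1/2)$, there is a logistic model, fitted by maximum likelihood, in which all its conditions hold and the coverage tends to zero. We then prove two corrected versions. The first widens the band by essentially $\alpha/2$, a constant that cannot be reduced, and obtains coverage at all thresholds simultaneously with a proof of a few lines. The second keeps the original band and the level $1-2\alpha$, and adds a log-concavity condition.

*Key words and phrases:* Conformal prediction, log-concave density, logistic model, oracle sensitivity.

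## 1. Introduction

A confidence band for a Receiver Operating Characteristic (ROC) curve is most informative when it reflects the bias of a classifier as well as sampling noise. To this end, Zheng, Yang and Song (2025), henceforth ZYS, build a split conformal interval (Vovk et al., 2005; Lei et al., 2018) for the true logit of each test unit, and count the endpoints that exceed a threshold. Their Theorem 1 gives a coverage guarantee for the resulting band. A version with level $1-\alpha$ appears in Zheng et al. (2024, Theorem 3.2), and a localized version in Wu et al. (2025, Theorem 1).

This article set out to simplify the proof of that guarantee, but the statement itself needs correction. We refute it in Section 1.2 and prove two replacements in Section 2. Neither is the original statement: one changes the band, and the other adds a hypothesis.

### 1.1 Problem setting and the coverage claim

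The training, calibration and test sets $\mathcal D_{tr},\mathcal D_{ca},\mathcal D_{tst}$ consist of i.i.d. copies of a label $y\in\{0,1\}$ and a feature vector $z$. For a subvector $x$ of $z$,
$$P(y=1\mid z)=\sigma\{\eta^*(x)\},\qquad \eta^*(x)=x^T\beta^*,\qquad \sigma(t)=1/(1+e^{-t}).\tag{1.1}$$
The training set produces a classifier $\eta_{tr}(w)=w^T\beta_{tr}$ on a subvector $w$ of $z$, and a proxy $\hat\eta^*$ for $\eta^*$. The ideal and proxy scores are $R=\eta^*-\eta_{tr}$ and $\hat R=\hat\eta^*-\eta_{tr}$.

Let $P_1$ be the law of $z$ given $y=1$. We condition on the calibration and test labels. Let $k$ and $m$ be the numbers of units with label 1 in these two sets, and let $\mathbb P_{ca}$ and $\mathbb P_{tst}$ denote proportions among those units. Their features are i.i.d. from $P_1$ and independent of $\mathcal D_{tr}$. Limits are taken as $n_1=\min\{|\mathcal D_{tr}|,k,m\}\to\infty$, with $\alpha\in(0,1/2)$ fixed.

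Let $q^{lo}$ and $q^{up}$ be the order statistics of ranks $\lfloor\alpha(k+1)/2-1\rfloor$ and $\lfloor(1-\alpha/2)(k+1)\rfloor$ among the $k$ calibration values of $\hat R$. The oracle sensitivity is $Sens_0(c)=\mathbb P_{tst}(\eta^*>c)$, and its population version is $S(c)=P_1(\eta^*>c)$. The band of ZYS is $CI_{cf}(c,\alpha)=[L(c),H(c)]$, where
$$L(c)=\mathbb P_{tst}(\eta_{tr}+q^{lo}>c),\qquad H(c)=\mathbb P_{tst}(\eta_{tr}+q^{up}>c).\tag{1.2}$$
ZYS assume that $w$ has a continuous coordinate, together with the following conditions.

**Condition 1.** For some $\delta_n\to0$, $P(|\hat\eta^*-\eta^*|>\delta_n)\to0$ at a new observation.

**Condition 2.** Given $y=1$, the score $R$ is continuous and integrable.

Their Theorem 1 claims that, for a randomly chosen $c$,
$$P\{Sens_0(c)\in CI_{cf}(c,\alpha)\}\ge1-2\alpha-o(1).\tag{1.3}$$

We take the meaning of "randomly chosen" from their proof. Order the $m$ test values of $\eta^*$, set $\eta^*_{(m+1)}=\infty$, draw $s$ uniformly from $\{1,\dots,m\}$, and take $c=\eta^*_{(s)}$ or any other point of $[\eta^*_{(s)},\eta^*_{(s+1)})$. If $S$ is continuous, then $Sens_0(c)=1-s/m$ almost surely. By the Glivenko–Cantelli theorem, $S(c)$ then converges in law to $\mathrm{Unif}[0,1]$. In particular, $c$ is bounded in probability, which is all that the counterexample requires.

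### 1.2 Failure of the coverage claim

Each individual interval may miss a rare group of units whose scores are large. If the other scores are tightly concentrated, the band is too narrow to make up for that group.

**Example 1.** Fix $0<\gamma<\alpha/2$ and $M\ge1$. Let
$$T\sim(1-\gamma)\,\mathrm{Unif}[0,\gamma/4]+\gamma\,\mathrm{Unif}[M,M+1],\qquad \kappa=\log\mathbb Ee^{-T}.$$
Let $h$ be the density of $T$ multiplied by an independent fair sign. Let $f=2\sigma^2(1-\sigma)$, the density with distribution function $\sigma^2$. Take $P(y=1)=1/2$, and give $w=(u,v)$ the density
$$f(u)\,h(v)\ \text{ if }y=1,\qquad e^{-u}f(u)\cdot e^{-|v|-\kappa}h(v)\ \text{ if }y=0.$$
Both factors for $y=0$ are densities, by the identity $e^{-u}f(u)=f(-u)$ and the choice of $\kappa$. Bayes' rule gives (1.1) with $z=(u,v,|v|+\kappa)$, $x=(u,|v|+\kappa)$ and $\beta^*=(1,1)$.

Let $\eta_{tr}$ and $\hat\eta^*$ be the logistic maximum likelihood fits on $w$ and on $x$, respectively. Both are functions of $w$. To ensure that the fits always exist, we maximize over $[-2,2]^2$; this constraint is inactive with probability tending to one.

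**Proposition 1.** *In Example 1, Conditions 1 and 2 hold, and for every $C<\infty$,*
$$P\{Sens_0(c)>H(c)\text{ for all }|c|\le C\}\to1.$$
*Hence the probability in (1.3) tends to $0$ for every threshold that is bounded in probability, whether fixed, random or data dependent.*

The proof is in Appendix B. It applies to any proxy satisfying Condition 1, including $\eta^*$ itself.

The argument of ZYS breaks at the first inequality of the display following their equation (.2). That step sums over test units the bound
$$1(\eta_{tr}+q^{lo}>c)\,1(\eta^*>c)\le1(R<q^{lo})\,1(\eta^*>c).$$
For every unit with $c<\eta_{tr}+q^{lo}\le\eta^*$, the left side is 1 and the right side is 0.

## 2. Theoretical coverage guarantees

### 2.1 A widened conformal band

The oracle sensitivity can leave the band only by the proportion of intervals that miss on the relevant side. This proportion is about $\alpha/2$, and it does not depend on $c$.

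**Theorem 1.** *Assume Condition 1. There is a random variable $\Delta=o_p(1)$ such that, for all $c\in\mathbb R$ simultaneously,*
$$L(c+\delta_n)-\alpha/2-\Delta\ \le\ Sens_0(c)\ \le\ H(c-\delta_n)+\alpha/2+\Delta.\tag{2.1}$$
*If $S$ is continuous, then for every $\lambda>\alpha/2$,*
$$P\{L(c)-\lambda\le Sens_0(c)\le H(c)+\lambda\text{ for all }c\in\mathbb R\}\to1.\tag{2.2}$$

The proof, in Appendix A, needs neither Condition 2, nor convergence of quantiles, nor averaging over jump points. The constant $\alpha/2$ is the best possible.

**Proposition 2.** *For every $\lambda<\alpha/2$, there are an instance of Example 1 and a fixed $c$ such that $P\{Sens_0(c)\le H(c)+\lambda\}\to0$.*

**Remark 1.** Widening by a miscoverage rate is a known device. ZYS use it in their interval for the Youden index, and Li and Engelhard (2026, Section 4) use it to bound the optimal area under the ROC curve. For exactly observed scores, Gazin et al. (2024) give finite-sample bounds on the proportion of missed test units, and Lee et al. (2024) treat monotone functions of a batch of test scores.

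### 2.2 The original conformal band

Example 1 relies on a small cluster of scores far from the rest. The next condition rules this out.

**Condition 3.** There is a fixed function $\eta_0$ of the features such that $\eta_{tr}-\eta_0\to0$ in probability at a new observation, and $(\eta^*,\eta_0)$ has a log-concave density on $\mathbb R^2$ under $P_1$.

**Theorem 2.** *Assume Conditions 1 and 3. For every $\epsilon>0$,*
$$P\{Sens_0(c)\in CI_{cf}(c,\alpha)\text{ for all $c$ with }\alpha+\epsilon\le S(c)\le1-\alpha-\epsilon\}\to1.$$
*In particular, (1.3) holds for a randomly chosen $c$.*

Theorem 2 gives the constant $1-2\alpha$ a direct meaning. In the limit, the band can fail only at thresholds in the two tails of $\eta^*$, each of mass $\alpha$.

**Remark 2.** The proof rests on a planar inequality, Lemma 2, of which we know no earlier statement. Two of its ingredients are classical. One is the convex body that Ball (1988) associates with a log-concave density. The other is differentiating the area cut off by a rotating line, as in the theory of floating bodies (see Nagy et al., 2019).

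## 3. Application to Gaussian and log-concave features

Suppose that $z$ has a log-concave density. Padding coefficients with zeros, write $\eta^*=z^Tb^*$ and $\eta_{tr}=z^Tb_{tr}$. Condition 3 holds whenever $b_{tr}\to b_0$ in probability, with $b_0$ and $b^*$ linearly independent. Indeed, conditioning on $y=1$ multiplies the density of $z$ by a constant times the log-concave function $\sigma(z^Tb^*)$. Moreover, surjective linear images of log-concave densities are log-concave (Prékopa, 1973).

The simulation of ZYS has $z\sim N(0,I_3)$ and $b^*=(1,1.4,1.8)$, and each of their models TM2 and TM3 omits one coordinate. The population log-likelihood of each model is strictly concave and tends to $-\infty$ at infinity. Its maximizer $b_0$ is therefore the limit of the fitted coefficients, by fact (F1) in Appendix B.

This limit is nonzero, because Gaussian integration by parts shows that the gradient at zero has entries $b_i^*\,\mathbb E\sigma'(z^Tb^*)>0$. It also has a zero coordinate, whereas $b^*$ has none. Thus Theorem 2 applies to both mis-specified models, with the full logistic fit as the proxy.

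## 4. Discussion

Conditions 1 and 2 alone guarantee no positive coverage for the band (1.2). Validity is restored by widening the band or by imposing Condition 3. Both theorems carry over to specificity by using the units with label 0.

Condition 3 excludes a consistent classifier, since $(\eta^*,\eta^*)$ has no density in the plane. In that case Condition 1 even permits $\hat\eta^*=\eta_{tr}$, which reduces each interval to a single point, and we claim only Theorem 1.

## Appendix

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990). If $F_N$ is the empirical distribution function of $N$ i.i.d. draws from any $F$, then $P(\sup|F_N-F|>\epsilon)\le2e^{-2N\epsilon^2}$. In particular, $\sup_c|Sens_0(c)-S(c)|=o_p(1)$. Since $P(y=1)>0$, probabilities that tend to zero at a new observation also do so given $y=1$.

### A. Proof of Theorem 1

Since $R=\eta^*-\eta_{tr}$, for every unit and every $c$,
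$$\begin{aligned}
1(\eta_{tr}+q^{lo}>c+\delta_n)&\le1(\eta^*>c)+1(R<q^{lo}-\delta_n),\\
1(\eta^*>c)&\le1(\eta_{tr}+q^{up}>c-\delta_n)+1(R>q^{up}+\delta_n).
\end{aligned}\tag{A.1}$$
With the supremum taken over half-lines $I$, put
$$\Delta=\sup_I|\mathbb P_{tst}(R\in I)-\mathbb P_{ca}(R\in I)|+\mathbb P_{ca}(|\hat R-R|>\delta_n)+1/k.$$
The first term is $o_p(1)$ by the DKW inequality, applied to each sample given $\mathcal D_{tr}$. The mean of the second tends to zero by Condition 1. Hence $\Delta=o_p(1)$.

Pass from the test set to the calibration set, and then from $R$ to $\hat R$:
$$\mathbb P_{tst}(R<q^{lo}-\delta_n)\le\mathbb P_{ca}(\hat R<q^{lo})+\Delta-1/k\le\alpha/2+\Delta.$$
The last step holds because at most $\alpha(k+1)/2$ calibration scores lie strictly below $q^{lo}$. At most that many lie strictly above $q^{up}$, so $\mathbb P_{tst}(R>q^{up}+\delta_n)$ obeys the same bound. Averaging (A.1) over the test units proves (2.1).

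If $S$ is continuous, it is uniformly continuous, so $\sup_c|Sens_0(c\pm\delta_n)-Sens_0(c)|=o_p(1)$. Applying the two halves of (2.1) at $c-\delta_n$ and $c+\delta_n$, respectively, gives (2.2). □

### B. Proofs of Propositions 1 and 2 and Theorem 2

Two further published results are needed.

**(F1)** Suppose concave random functions on $\mathbb R^d$ converge pointwise in probability to a function with a unique maximizer. Then their maximizers exist with probability tending to one and converge to it in probability (Newey and McFadden, 1994, Theorem 2.7).

**(F2)** If $\varphi$ is a log-concave density on $\mathbb R^2$ with $\varphi(0)>0$, then the set $\{\xi:2\int_0^\infty t\varphi(t\xi)\,dt\ge1\}$ is convex (Ball, 1988; for $\varphi$ not necessarily even, see Brazitikos et al., 2014, Section 2.5).

**Lemma 1.** *Assume Condition 1, and let $\eta_{tr}-\eta_0\to0$ in probability at a new observation, for a fixed function $\eta_0$. Suppose that, under $P_1$, both $\eta_0$ and $\eta^*-\eta_0$ have continuous distributions, and the latter has unique quantiles $r^{lo},r^{up}$ at levels $\alpha/2,1-\alpha/2$. Then, uniformly in $c$ and in probability,*
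$$L(c)\to P_1(\eta_0+r^{lo}>c),\qquad H(c)\to P_1(\eta_0+r^{up}>c).$$

**Proof of Lemma 1.** Let $(\mathbb P,\psi_n,\psi)$ be either $(\mathbb P_{ca},\hat R,\eta^*-\eta_0)$ or $(\mathbb P_{tst},\eta_{tr},\eta_0)$. For $\epsilon>0$,
$$|\mathbb P(\psi_n>c)-\mathbb P(\psi>c)|\le\mathbb P(|\psi_n-\psi|>\epsilon)+\mathbb P(|\psi-c|\le\epsilon).$$
The mean of the first term on the right tends to zero. By the DKW inequality, the second is at most $\sup_cP_1(|\psi-c|\le\epsilon)+o_p(1)$, and this supremum tends to zero with $\epsilon$. Hence $\sup_c|\mathbb P(\psi_n>c)-P_1(\psi>c)|=o_p(1)$.

The first choice gives $q^{lo}\to r^{lo}$ and $q^{up}\to r^{up}$, since these quantiles are unique. The second then gives the lemma, since the distribution function of $\eta_0$ is uniformly continuous. □

**Lemma 2.** *Let $(X,Y)$ have a log-concave density on $\mathbb R^2$, and put $a=P(Y>X)$. If $2a<P(X>c)<1-2a$, then $P(Y>c)<P(X>c)$.*

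**Proof of Lemma 2.** We may assume that the density is positive everywhere. Indeed, in a counterexample, adding a small positive constant to $Y$ makes $P(Y>c)>P(X>c)$, because the support of $Y$ is an interval. Adding small independent Gaussian noise then makes the density positive and keeps it log-concave (Prékopa, 1973). Small enough changes preserve all strict inequalities.

Let $\varphi$ be the density of $(X-c,Y-X)$, and let $K$ be the convex set in (F2). Its radius $\rho(\theta)>0$ in direction $\theta$ satisfies $\rho(\theta)^2=2\int_0^\infty t\varphi(t\cos\theta,t\sin\theta)\,dt$. By polar coordinates, the probability of any sector at the origin equals the area of $K$ in that sector. Thus $K$ has area 1 and contains the origin in its interior, so it is bounded and $\rho$ is continuous. Put $g(\theta)=\frac12\int_{\theta-\pi}^{\theta}\rho^2$. Then
$$g(\pi/2)=P(X>c),\qquad g(3\pi/4)=P(Y>c),\qquad g(\pi)=a.$$
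It suffices to show that, for $0<\theta<\pi$,
$$g'(\theta)\ge0\quad\Longrightarrow\quad\min\{g(\theta),1-g(\theta)\}\le2a.\tag{B.1}$$
For then $g'<0$ wherever $g$ takes the value $g(\pi/2)$ in $(0,\pi)$. So $g$ falls below that value after $\pi/2$ and cannot return to it, giving $g(3\pi/4)<g(\pi/2)$.

To prove (B.1), suppose $g'(\theta)\ge0$, that is, $\rho(\theta)\ge\rho(\theta-\pi)$. The chord through the origin in direction $\theta$ cuts $K$ into pieces of areas $g(\theta)$ and $1-g(\theta)$. Apply a linear map that preserves area and the upper half-plane and sends the upper end of the chord to $(0,1)$. Then $(0,-1)$ is not interior to $K$, while the origin is. Hence $K\subset\{\xi_2\ge\mu\xi_1-1\}$ for some $\mu\in\mathbb R$.

Let $K$ meet the horizontal axis in $[-d_1,d_2]$, and consider the wedge
$$\Lambda=\{\xi:\xi_2\le\min(1+\xi_1/d_1,\ 1-\xi_1/d_2)\}.$$
Above the axis, $\Lambda$ is a triangle inside $K$, with area $\tau=(d_1+d_2)/2\le a$. Below the axis, $K$ lies inside $\Lambda$, because a segment from such a point of $K$ to $(0,1)$ crosses the axis within $K$. Therefore $K\setminus\Lambda$ has area $a-\tau$.

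The left and right parts of $\Lambda\cap\{\xi_2\ge\mu\xi_1-1\}$ have areas
$$\frac{2}{1/d_1-\mu}\qquad\text{and}\qquad\frac{2}{1/d_2+\mu},$$
each formula being valid when its denominator is positive. The larger denominator is at least $(1/d_1+1/d_2)/2\ge1/\tau$. So one of the two pieces of $K$ has area at most $2\tau+(a-\tau)\le2a$, which proves (B.1). □

**Proof of Proposition 1.** We first find the limits of the two fits. The population log-likelihood on $w$ is finite and strictly concave, with gradient $\mathbb E[\{y-\sigma(w^Tb)\}w]$. The gradient vanishes at $b=(1,0)$, because $\mathbb E(y\mid u)=\sigma(u)$ and $\mathbb E(v\mid y,u)=0$. By the law of large numbers and (F1), $\beta_{tr}\to(1,0)$ in probability. Likewise, the coefficients of $\hat\eta^*$ converge to $\beta^*$. This gives Condition 1 for a sequence $\delta_n$ that decreases slowly enough.

For $\beta_{tr}=(b_1,b_2)\in[-2,2]^2$, the score is $R=(1-b_1)u+|v|-b_2v+\kappa$. It is integrable, and it has a continuous distribution unless $\beta_{tr}=(1,\pm1)$. That event requires $\sum_i\{y_i-\sigma(u_i\pm v_i)\}u_i=0$ on the training set. Given all other variables, this sum is a nonconstant analytic function of the continuous variable $u_1$, so the event has probability zero. Thus Condition 2 holds.

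Now take $\eta_0=u$. Under $P_1$, $\eta^*-\eta_0$ has the law of $T+\kappa$. Since $1-\alpha/2<1-\gamma$, its two quantiles are unique and $r^{up}\le\kappa+\gamma/4$. By Lemma 1, $Sens_0(c)-H(c)$ converges uniformly in probability to
$$G(c)=P_1(u+|v|+\kappa>c)-P_1(u+r^{up}>c).$$
Put $t=c-\kappa$. The first event occurs if $u>t$, or if $t-M<u\le t$ and $|v|\ge M$. The second requires $u>t-\gamma/4$. As $u$ and $v$ are independent under $P_1$,
$$G(c)\ge\gamma\int_0^Mf(t-s)\,ds-\int_0^{\gamma/4}f(t-s)\,ds.\tag{B.2}$$
Since $(\log f)'=2-3\sigma\in(-1,2)$, we have $e^{-2s}\le f(t-s)/f(t)\le e^s$ for $s\ge0$. Using $M\ge1$ and $\gamma<1/4$,
$$G(c)\ge\gamma f(t)\left\{\frac{1-e^{-2}}2-\frac{e^{1/16}}4\right\}\ge\frac{\gamma f(t)}{10}.$$
This is bounded away from zero on $|c|\le C$, and the proposition follows. □

**Proof of Proposition 2.** Choose $\gamma\in(0,\alpha/2)$ with $\gamma>\lambda$, and take $c=\kappa+M/2$. The right side of (B.2) tends to $\gamma$ as $M\to\infty$. For a large fixed $M$, therefore, $Sens_0(c)-H(c)\to G(c)>\lambda$ in probability. □

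**Proof of Theorem 2.** By Condition 3, each of $\eta^*$, $\eta_0$ and $\eta^*-\eta_0$ has a density under $P_1$ whose support is an interval. So Lemma 1 applies. Use Lemma 2 for $(\eta^*,\eta_0+r^{lo})$ at $c$, and for $(-\eta^*,-\eta_0-r^{up})$ at $-c$. In both cases $a=\alpha/2$, so
$$P_1(\eta_0+r^{lo}>c)<S(c)<P_1(\eta_0+r^{up}>c)\qquad\text{whenever }\alpha<S(c)<1-\alpha.$$
Both gaps are continuous in $c$, and hence bounded away from zero on the compact set $\{c:\alpha+\epsilon\le S(c)\le1-\alpha-\epsilon\}$. The uniform convergence of $L$, $Sens_0$ and $H$ proves the first assertion.

For small $\epsilon$, a randomly chosen $c$ lies in this set with probability tending to $1-2\alpha-2\epsilon$. Letting $\epsilon\downarrow0$ gives (1.3). □
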